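# Predicting labels with the Sinkhorn divergence, and a sharp threshold for spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The OT-procedure of Nguyen, Ecoto and Chambaz predicts the labels of $N$ points by minimizing, over these labels, the Sinkhorn divergence to a labelled sample. The criterion is nonconvex, and only convergence to a critical point was known. We describe the local minimizers of the full-batch criterion when no sparsity constraint is active. The number of classes and the compact covariate space are fixed but arbitrary, and the Gibbs kernel is positive semidefinite.

Suppose that the data behave like i.i.d. samples, and that the regularization parameter satisfies $\gamma\to0$ and $\gamma\log N\to L>0$. Every limit of local minimizers is then stable for an unregularized transport problem in which the price of changing a label is lowered from $1$ to $(1-L)_+$. In particular, all local minimizers are asymptotically global if $L\ge1$. Under smoothness, connectedness and integrality assumptions, the description is exact for all but countably many $L<1$. If moreover the cost is quadratic and the covariates have densities, spurious local minimizers exist for every $L<1$.

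For two classes and fixed $\gamma$, every local minimizer is optimal up to $O(1/N)$. We also identify the limiting prediction error in a well-specified binary model above the threshold: it is twice the Bayes risk.

**Keywords.** Label transfer, nonconvex optimization, optimal transport, phase transition, Sinkhorn divergence, spurious local minima

## 1 Introduction

By label transfer we mean the task of labelling a sample so that it resembles, in law, a sample whose labels are known. Nguyen et al. (2024) use it to forecast which French cities will ask for a drought to be recognized as a natural disaster. They treat the unknown labels as continuous variables and minimize a Sinkhorn divergence with regularization parameter $\gamma$. Related criteria appear in domain adaptation (Courty et al., 2017) and imputation (Muzellec et al., 2020).

Nguyen et al. (2024) prove that the iPiano algorithm (Ochs et al., 2014) converges to a critical point of their criterion. This leaves open whether a local method can solve the problem, how much regularization it needs, and what the predictions estimate.

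The first question belongs to a wider one, raised in (Carlier et al., 2024), about descent on the Sinkhorn divergence. Hardion and Lacombe (2026) prove convergence of the gradient flow between Gaussian laws when the initial law is nonsingular. Feng (2026) bounds its long-time squared Wasserstein error by $O(\gamma d)$ for compactly supported laws in $\mathbb R^d$, starting from a density. Neither result concerns finitely many particles. For these, He et al. (2026) settle the case of two particles. Logarajah et al. (2026) show that the local minima of a Gaussian kernel discrepancy on the line are good when there are enough particles and their weights are optimized too. We know of no earlier result that locates the amount of entropic regularization at which the spurious local minima of a Sinkhorn criterion disappear.

Our main contribution is such a result for label transfer, with the full-batch criterion and no active sparsity constraint. When a label mismatch costs $1$, the transition occurs at
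$$\gamma\log N=1 .$$
Its location does not depend on the dimension, the number of classes or the laws of the data, all held fixed as $N$ grows. The positive half holds for arbitrary i.i.d. data on a compact space with a positive semidefinite Gibbs kernel. The negative half is proved for quadratic costs, covariates with densities on connected supports, and integer class counts.

Section 2 presents the data and the criterion, and Section 3 the tools from optimal transport. Section 4 states the results on local minimizers. Section 5 draws the consequences for forecasting, and Section 6 discusses the limits of the analysis. The proofs are gathered in Section A.

## 2 Data and optimization challenge

### 2.1 Presentation of the data

Covariates belong to a compact metric space $\mathcal X$. Throughout, the covariate cost $c_0:\mathcal X^2\to[0,D]$ is continuous, symmetric and zero on the diagonal, and $e^{-c_0/\gamma}$ is a positive semidefinite kernel for every $\gamma>0$. Both covariate costs used in (Nguyen et al., 2024, Sections 5.2 and 6.1) qualify on compact sets.

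There are $K\ge2$ classes, encoded by the canonical basis $\mathcal Y=\{e_1,\dots,e_K\}$ of $\mathbb R^K$. Predictions belong to the simplex $\Delta=\operatorname{conv}\mathcal Y$. On $\mathcal Z=\mathcal X\times\Delta$ we use, for $b\ge0$, the costs
$$c_b((x,t),(x',t'))=c_0(x,x')+b\,\ell(t,t'),\qquad \ell(t,t')=\tfrac12\|t-t'\|_2^2\in[0,1].$$
When $K=2$ we identify $(1-t,t)$ with $t\in[0,1]$, so that $\ell(t,t')=(t-t')^2$.

We observe labelled points $z_m=(x_m,y_m)\in\mathcal X\times\mathcal Y$, $m\le M$, with positive weights $w_m$ summing to one, and unlabelled points $x'_n$, $n\le N$. For $\theta\in\Delta^N$, let $z'_n=(x'_n,\theta_n)$ and
$$\nu_N=\sum_m w_m\delta_{z_m},\qquad \mu_\theta=\frac1N\sum_n\delta_{z'_n}.$$
For a measure $\mu$ on $\mathcal X\times\mathcal Y$, we write $\mu^k=\mu(\cdot\times\{e_k\})$.

### 2.2 The optimization challenge

For $\gamma\geq0$, let
$$\mathcal W^b_\gamma(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\int c_b\,d\pi+\gamma\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)\Big\},$$
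where $\Pi(\mu,\nu)$ is the set of couplings. Given $\gamma>0$, the criterion is
$$f(\theta)=\mathcal W^1_\gamma(\mu_\theta,\nu_N)-\tfrac12\mathcal W^1_\gamma(\mu_\theta,\mu_\theta)-\tfrac12\mathcal W^1_\gamma(\nu_N,\nu_N),\qquad\theta\in\Delta^N. \tag{1}$$
For $K=2$ and uniform weights, this is the smooth part of problem (4) in (Nguyen et al., 2024). We return to their sparsity constraint in Section 4.3. A weight $a$ in front of $\ell$ is absorbed by dividing $c_0$ and $\gamma$ by $a$.

Let $\mathrm{Loc}_N$ be the set of local minimizers of $f$ on $\Delta^N$. We study
$$\mathrm{gap}_N=\sup_{\theta\in\mathrm{Loc}_N}f(\theta)-\min f,\qquad V(\theta)=\sum_n v_n,\quad v_n=1-\max_k\theta_{nk}.$$
Thus $V(\theta)$ measures how far $\theta$ is from a hard labelling.

In asymptotic statements, the data, $M$ and $\gamma$ depend on $N$, and measures converge weakly.

**Assumption 1.** We have $\nu_N\to\nu$, with every $z_m$ in $\operatorname{supp}\nu$, and $N^{-1}\sum_n\delta_{x'_n}\to\rho$. Moreover, $\gamma\to0$ and $\gamma\log N\to L\in(0,\infty]$.

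The conditions on the data hold almost surely for i.i.d. samples with uniform weights and $M\to\infty$. The next assumption is used only to construct local minimizers.

**Assumption 2.**

- The space $\mathcal X$ lies in $\mathbb R^d$, and $c_0$ is the restriction of a $C^1$ function on $\mathbb R^{2d}$.
- The support of $\rho$ is connected and contains every $x'_n$.
- Each $S_k=\operatorname{supp}\nu^k$ is the closure of a nonempty connected open set.
- Each class count $N\nu_N^k(\mathcal X)$ is an integer, as when $M=N$ and the weights are uniform.

## 3 A few tools from optimal transport theory

### 3.1 Optimal couplings and critical points

The following facts are standard (Feydy et al., 2019). There are functions $\Phi,\Psi,\Xi$ on $\mathcal Z$ such that, for all $z$,
$$e^{-\Phi(z)/\gamma}=\int e^{(\Psi-c_1(z,\cdot))/\gamma}d\nu_N,\quad e^{-\Psi(z)/\gamma}=\int e^{(\Phi-c_1(z,\cdot))/\gamma}d\mu_\theta,\quad e^{-\Xi(z)/\gamma}=\int e^{(\Xi-c_1(z,\cdot))/\gamma}d\mu_\theta. \tag{2}$$
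They satisfy $\mathcal W^1_\gamma(\mu_\theta,\nu_N)=\int\Phi\,d\mu_\theta+\int\Psi\,d\nu_N$ and $\mathcal W^1_\gamma(\mu_\theta,\mu_\theta)=2\int\Xi\,d\mu_\theta$. The optimal couplings are $P/N$ and $Q/N$, where
$$P_{nm}=w_me^{(\Phi(z'_n)+\Psi(z_m)-c_1(z'_n,z_m))/\gamma},\qquad Q_{nn'}=a_na_{n'}e^{-c_1(z'_n,z'_{n'})/\gamma}, \tag{3}$$
and $a_n=N^{-1/2}e^{\Xi(z'_n)/\gamma}$. The rows $P_n$ and $Q_n$ are probability vectors, and $\sum_nP_{nm}=Nw_m$.

By Schur's product theorem, the symmetric matrix $Q$ is positive semidefinite. Since $Q\mathbf 1=\mathbf 1$, the Cauchy–Schwarz inequality gives $1=(Q\mathbf 1)_n^2\le Q_{nn}\,\mathbf 1^\top Q\mathbf 1$, that is,
$$Q_{nn}\ge1/N. \tag{4}$$

Set $p_n=\sum_mP_{nm}y_m$ and $q_n=\sum_{n'}Q_{nn'}\theta_{n'}$. The gradient of $f$ with respect to $\theta_n$ is $(q_n-p_n)/N$. We call $\theta$ critical if $\langle q_n-p_n,t-\theta_n\rangle\ge0$ for all $n$ and $t\in\Delta$. The coordinates of $p_n-q_n$ sum to zero, so at a critical point
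$$\theta_{nk}>0\quad\Longrightarrow\quad p_{nk}-q_{nk}=\max_j(p_{nj}-q_{nj})\ge0. \tag{5}$$

### 3.2 Stable labellings

A coupling *preserves labels* if $\ell=0$ almost surely under it.

**Definition 1.** For $b\ge0$, let $\mathcal M_b$ be the set of laws $\mu$ on $\mathcal X\times\mathcal Y$, with first marginal $\rho$, such that some optimal coupling for $\mathcal W_0^b(\mu,\nu)$ preserves labels.

In words, $\mu\in\mathcal M_b$ if no relabelling is profitable when each change of label costs $b$. The sets $\mathcal M_b$ increase with $b$, between two extremes.

Let $w^\star$ be the optimal $c_0$-cost between $\rho$ and the first marginal of $\nu$. Then $\mathcal M_0$ consists of the laws obtained by carrying the labels along an optimal coupling of the covariates. These are the global minimizers of $\mathcal W_0^1(\cdot,\nu)$ among laws with first marginal $\rho$, and the minimum is $w^\star$.

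If $b\ge D$, then $\mathcal M_b$ contains every law with first marginal $\rho$ and the class proportions of $\nu$. Indeed, a mass $s$ sent across labels can be recoupled within labels at a cost of at most $Ds$.

We speak of the *quadratic case* when $\mathcal X\subset\mathbb R^d$, $c_0(x,x')$ is a positive definite quadratic form in $x-x'$, and the first marginal of $\nu$ has a density. By Brenier's theorem, the optimal coupling of the covariates is then unique and given by a map $T$ towards $\rho$. Hence $\mathcal M_0=\{\mu^\star\}$, where $\mu^\star$ is the law of $(T(X),Y)$ for $(X,Y)\sim\nu$.

## 4 Describing the local minimizers

### 4.1 The threshold

Consider all sequences $(\mu_{\theta^N})_N$ with $\theta^N\in\mathrm{Loc}_N$. Let $\mathcal L^-$ be the set of their limits and $\mathcal L^+\supset\mathcal L^-$ the set of their subsequential limits.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $b=(1-L)_+$.*

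*(i) We have*
$$\mathcal L^+\subset\mathcal M_b,\qquad \limsup_N\mathrm{gap}_N\le b,\qquad \sup_{\theta\in\mathrm{Loc}_N}V(\theta)\le N^{o(1)}.$$

*(ii) If Assumption 2 also holds and $L<1$, then $\mathcal M_{b'}\subset\mathcal L^-$ for every $b'\in[0,b)$. Except for $L$ in an at most countable set depending only on $(c_0,\rho,\nu)$,*
$$\mathcal L^-=\mathcal L^+=\mathcal M_{1-L}.$$

*(iii) In the quadratic case, under Assumption 2 and if $\rho$ has no atom, $\liminf_N\mathrm{gap}_N>0$ for every $L<1$. Therefore*
$$\mathrm{gap}_N\to0\quad\text{if and only if}\quad L\ge1 .$$

The intuition is a balance of two forces. A point that would save a covariate cost $G$ by changing class is pulled towards that class with a force of about $e^{-(1-G)/\gamma}$. By (4), the debiasing term can hold it back with a force of order $1/N$. The two forces balance at $G=1-\gamma\log N$. The main difficulty in (i) is to show that many points with fractional labels cannot collectively supply a larger restoring force.

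### 4.2 Two classes at fixed regularization

The second result is non-asymptotic and needs neither assumption.

**Theorem 2.** *Let $K=2$ and $\gamma>0$. For any data, every critical point $\theta\in[0,1]^N$ satisfies*
$$f(\theta)-\min f\le\frac{2e^{2/\gamma}}{\gamma N}\sum_n\theta_n(1-\theta_n). \tag{6}$$
*Every local minimizer satisfies $V(\theta)\le C:=16(8+2\gamma)e^{10(D+1)/\gamma}$. Hence $\mathrm{gap}_N\le2Ce^{2/\gamma}/(\gamma N)$.*

The constants involve the covariates only through $D$. The right-hand side of (6) can be computed from the output of the algorithm. In particular, a critical point in $\{0,1\}^N$ is a global minimizer.

### 4.3 On the sparsity constraint

Nguyen et al. (2024) run their experiments on $\Theta_\tau=\{\theta\in[0,1]^N:\|\theta\|_1\le\tau\}$. A generous budget $\tau$ changes nothing, whereas a tight one can make local minimality uninformative, however large $N$ is.

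**Proposition 1.** *Let $K=2$ and $\bar y=\sum_mw_my_m$.*

*(i) If $\tau>N(\bar y+\sqrt{\gamma/2})$, then $f$ has the same local minimizers on $\Theta_\tau$ as on $[0,1]^N$.*

*(ii) If $D<1$ and $0<\bar y<1$, there is $\kappa=\kappa(\gamma,D,\bar y)\in(0,1)$ such that, for every integer $1\le\tau\le\kappa N$, all $\binom N\tau$ binary vectors with $\tau$ ones are strict local minimizers on $\Theta_\tau$.*

Sparsity can instead be obtained by choosing the weights $w_m$ so that $\bar y$ is the desired prevalence. Under Assumption 1, Theorem 1(i) then places every local minimizer within $\ell^1$-distance $N^{o(1)}$ of a binary vector with $(\bar y+o(1))N$ ones.

## 5 Consequences for forecasting

Nguyen et al. (2024) use their predictions both as individual probabilities and as weights in an estimate of total financial exposure. For local minimizers of (1) above the threshold, only the second use is consistent in general.

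**Corollary 1.** *Consider the quadratic case with $K=2$, $\gamma\to0$ and $\gamma\log N\to L\ge1$. Let $(z_m)$ be i.i.d. from $\nu$, with uniform weights and $M\to\infty$. Let $((x'_n,y'_n))$ be an independent i.i.d. sequence from $\mu^\star$, and set $\zeta(x)=\mathbb P(y'_1=1\mid x'_1=x)$. Let $\theta^N\in\mathrm{Loc}_N$ be a measurable function of the observed data. For every bounded measurable $g$, almost surely,*
$$\frac1N\sum_n(\theta^N_n-y'_n)\,g(x'_n)\to0,\qquad \frac1N\sum_n(\theta_n^N-y'_n)^2\to2\int\zeta(1-\zeta)\,d\rho .$$

The model includes the absence of any shift, where $\mu^\star=\nu$. Taking for $g$ the insured sum shows that the average exposure is estimated consistently. The mean squared error converges to twice the Bayes risk, which is also the limit for the nearest-neighbour rule (Cover and Hart, 1967).

## 6 Discussion

Entropic regularization acts on the landscape of (1) by lowering the price of a label change from $1$ to $(1-\gamma\log N)_+$. After normalizing the label cost, the simulation and the application in (Nguyen et al., 2024) have $\gamma\log N\approx0.007$ and $0.31$. These figures are only indicative, because those experiments use mini-batches and a budget.

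The theorems concern local minimizers, whereas iPiano returns a critical point. For $K=2$, arbitrarily small random restarts bridge the difference. Draw feasible points uniformly in a ball of fixed radius around the current critical point, and restart iPiano, with zero initial momentum, from any draw that lowers $f$. Such a draw has positive probability unless the current point is a local minimizer. With admissible step sizes, each restart ends at a lower critical value. There are finitely many critical values, since the criterion is definable in an o-minimal structure (Nguyen et al., 2024, Section A.2; Bolte et al., 2007). So the process almost surely settles at a local minimizer. We do not bound the time it takes.

Several questions remain open. Firstly, we do not treat the mini-batch criterion, the $\ell^1$-penalty, or budgets between the two regimes of Proposition 1. Secondly, our construction of spurious minimizers uses integer class counts, and we do not describe $\mathcal L^-$ without them. Thirdly, the proof of (6) is specific to two classes.

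## A Appendix: proofs

### A.1 Preliminaries

**On second derivatives.** For fixed finitely supported marginals, the regularized cost $\mathcal W_\gamma$ is a smooth function of the cost matrix, and its gradient is the optimal coupling $\widehat\pi$. Along a smooth curve of cost matrices,
$$\frac{d^2}{ds^2}\mathcal W_\gamma(C(s))=\langle\widehat\pi,\ddot C\rangle-\frac1\gamma\min_{\alpha,\beta}\sum_{i,j}\widehat\pi_{ij}(\dot C_{ij}-\alpha_i-\beta_j)^2. \tag{7}$$
Indeed, by the form (3), the derivative of $\widehat\pi_{ij}$ is $\widehat\pi_{ij}(\alpha_i+\beta_j-\dot C_{ij})/\gamma$ for some $\alpha,\beta$. It has zero marginals, so $(\alpha_i+\beta_j)$ is the $L^2(\widehat\pi)$-projection of $\dot C$ onto additive matrices.

**On vanishing regularization.** If $\lambda_N\to\lambda$ and $\lambda'_N\to\lambda'$ are laws on $\mathcal Z$ and $\gamma\to0$, then
$$\mathcal W_\gamma^b(\lambda_N,\lambda'_N)\to\mathcal W_0^b(\lambda,\lambda'). \tag{8}$$
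This follows from the block approximation of Carlier et al. (2017). Partition $\mathcal Z$ into $R$ cells so that $c_b$ oscillates by at most $\varepsilon$ on each product of two cells. On each such product, replace a coupling by the multiple of the product of its marginals that has the same mass. This gives $0\le\mathcal W^b_\gamma-\mathcal W^b_0\le\varepsilon+\gamma\log R$, and $\mathcal W_0^b$ is weakly continuous. In particular, under Assumption 1,
$$\mu_{\theta^N}\to\mu\quad\Longrightarrow\quad f(\theta^N)\to\mathcal W_0^1(\mu,\nu). \tag{9}$$

**On Laplace's principle.** Let $\lambda_N\to\lambda\neq0$ be finite measures on a compact space, with $\operatorname{supp}\lambda_N$ contained in an $o(1)$-neighbourhood of $\operatorname{supp}\lambda$. If $\gamma\to0$, then
$$\gamma\log\int e^{g/\gamma}d\lambda_N\to\max_{\operatorname{supp}\lambda}g, \tag{10}$$
uniformly over $g$ in a compact set of continuous functions. For a fixed $g$, the upper bound uses the condition on supports and the lower bound uses the portmanteau theorem. Uniformity follows because both sides are $1$-Lipschitz in $g$ for the uniform norm.

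### A.2 Local minimizers are almost hard labellings

Call a subset of $\mathcal Z$ *$\eta$-small* if $\|c_1(z,\cdot)-c_1(z',\cdot)\|_\infty\le\eta$ for any two of its points $z,z'$.

**Lemma 1.** *Suppose that the labelled points are split into $R$ groups, each $\eta$-small and of weight at least $\omega$, and that $\mathcal Z$ is partitioned into $R'$ $\eta$-small cells. Every local minimizer satisfies*
$$V(\theta)\le(8+2\gamma)K^3(R+1)R'\,\omega^{-2}e^{10\eta/\gamma}.$$

The proof looks for a direction of negative curvature that splits nearby points. Splitting instabilities are familiar from deterministic annealing (Rose et al., 1990), and the difference of conditional variances below also appears in (Feng, 2026). Here the simplex gives that difference a sign. The direction is found by a dimension count, as in (Beck and Fiala, 1981).

Set $\Lambda=e^{2\eta/\gamma}$. Fix a cell and two classes $j\ne k$. Let $I$ be the set of indices $n$ such that $z'_n$ lies in the cell, $v_n>0$, and the largest and second largest coordinates of $\theta_n$ are the $j$th and the $k$th, with ties broken by a fixed rule. Then $\theta_{nj}\ge1/K$ and $\theta_{nk}>0$ for $n\in I$. There are at most $K^2R'$ such sets, so it suffices to prove that
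$$\sum_{n\in I}v_n\le(8+2\gamma)K(R+1)\Lambda^5\omega^{-2}. \tag{11}$$
This is clear if $\operatorname{card}I\le R$, so assume that $\operatorname{card}I>R$. Write
$$Y_m=\langle y_m,e_j-e_k\rangle,\qquad U_n=\langle\theta_n,e_j-e_k\rangle,\qquad A=\max_{n\in I}Q_{nn}\ge1/N .$$
By (5), for $n\in I$, the mean of $Y$ under $P_n$ equals the mean of $U$ under $Q_n$. Call it $r_n$. All of $Y_m,U_n,r_n$ lie in $[-1,1]$. We consider the following steps.

- **The couplings are nearly flat on small sets.** For $n,n'\in I$, we have $\Lambda^{-2}A\le Q_{nn'}\le A$. For any $n$, any group $G$ and any $m\in G$,
$$\Lambda^{-1}\frac{P_n(G)}{w(G)}\,w_m\le P_{nm}\le\frac{\Lambda}{\omega}\,w_m. \tag{12}$$

  Proof: By (2), $\Xi$ and $\Psi$ vary by at most $\eta$ on an $\eta$-small set. On such a set $0\le c_1\le\eta$, because $c_1$ vanishes on the diagonal. The first claim follows from (3) and $A=\max_{n\in I}a_n^2$. Also by (3), $P_{nm}/w_m$ varies by a factor of at most $\Lambda$ within $G$, which gives (12).

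- **The two variances differ.** For $n\in I$,
$$\operatorname{Var}_{P_n}(Y)-\operatorname{Var}_{Q_n}(U)\ge\frac{A}{K\Lambda^2}\sum_{n'\in I}v_{n'}. \tag{13}$$

  Proof: The two means agree, and $\sum_mP_{nm}Y_m^2=p_{nj}+p_{nk}\ge q_{nj}+q_{nk}$ by (5). So the left-hand side is at least
$$\sum_{n'}Q_{nn'}\big[\theta_{n'j}+\theta_{n'k}-(\theta_{n'j}-\theta_{n'k})^2\big]\ge\sum_{n'}Q_{nn'}\,\theta_{n'j}(1-\theta_{n'j}).$$
  Keep only the terms with $n'\in I$, for which $\theta_{n'j}(1-\theta_{n'j})\ge v_{n'}/K$.

Now, for $h\in\mathbb R^N$ supported in $I$, let $\xi_m=\sum_{n\in I}h_nP_{nm}(Y_m-r_n)$. Choose $h\neq0$, supported on at most $R+1$ indices of $I$, that satisfies the $R$ linear equations
$$\sum_{m\in G}\xi_m=0\quad\text{for every group }G. \tag{14}$$
Then $\|h\|_1^2\le(R+1)\|h\|_2^2$.

The curve $\theta_n(s)=\theta_n+sh_n(e_j-e_k)$ stays in $\Delta^N$ for small $|s|$, so the second derivative $f''$ of $f$ along it is nonnegative at $s=0$. The terms $\frac12\|\theta_n\|_2^2$ in the costs cancel in (1), so we may replace $\ell(t,t')$ by $-\langle t,t'\rangle$. Then (7) gives
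$$0\le N\gamma f''=-E_P+\tfrac12E_Q+2\gamma\,h^\top Qh, \tag{15}$$
where
$$E_P=\min_{\beta\in\mathbb R^M}\sum_n\operatorname{Var}_{P_n}(h_nY-\beta),\qquad E_Q=\min_{\alpha,\beta\in\mathbb R^N}\sum_{n,n'}Q_{nn'}(h_nU_{n'}+h_{n'}U_n-\alpha_n-\beta_{n'})^2 .$$

- **The self-transport terms are bounded above.** We have
$$\tfrac12E_Q+2\gamma\,h^\top Qh\le\sum_nh_n^2\operatorname{Var}_{Q_n}(U)+(4+2\gamma)A\|h\|_1^2. \tag{16}$$

  Proof: Take $\alpha_n=\beta_n=h_nr_n$ on $I$, and zero elsewhere. Expanding the square bounds $\frac12E_Q$ by the sum of variances plus $\sum_{n,n'\in I}Q_{nn'}h_nh_{n'}(U_{n'}-r_n)(U_n-r_{n'})$. It remains to use $Q_{nn'}\le A$ on $I^2$.

- **The cross-transport term is bounded below.** We have
$$E_P\ge\sum_nh_n^2\operatorname{Var}_{P_n}(Y)-\frac{4\Lambda^3}{N\omega^2}\|h\|_1^2. \tag{17}$$

  Proof: For any $\beta$,
$$\sum_n\operatorname{Var}_{P_n}(h_nY-\beta)=\sum_nh_n^2\operatorname{Var}_{P_n}(Y)-2\sum_m\xi_m\beta_m+\sum_n\operatorname{Var}_{P_n}(\beta).$$
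  Let $\tilde\beta$ be $\beta$ minus its $w$-weighted mean in each group. By (14), $\sum_m\xi_m\beta_m=\sum_m\xi_m\tilde\beta_m$. By (12),
$$\operatorname{Var}_{P_n}(\beta)\ge\sum_G\min_t\sum_{m\in G}P_{nm}(\beta_m-t)^2\ge\Lambda^{-1}\sum_G\frac{P_n(G)}{w(G)}\sum_{m\in G}w_m\tilde\beta_m^2 .$$
  Since $\sum_nP_n(G)=Nw(G)$, the sum of these variances over all $n$ is at least $(N/\Lambda)\sum_mw_m\tilde\beta_m^2$. Completing the square, the last two terms of the expansion sum to at least $-(\Lambda/N)\sum_m\xi_m^2/w_m$. Finally, $|\xi_m|\le2\Lambda w_m\|h\|_1/\omega$ by (12).

Inserting (13), (16) and (17) in (15), and using $1/N\le A$, we get
$$\frac{A\|h\|_2^2}{K\Lambda^2}\sum_{n\in I}v_n\le(8+2\gamma)\frac{\Lambda^3}{\omega^2}A(R+1)\|h\|_2^2 .$$
This is (11), and Lemma 1 is proved. □

### A.3 Limits of local minimizers belong to $\mathcal M_b$

Let $J(\theta)=N^{-1}\sum_{n,m}P_{nm}\ell(\theta_n,y_m)$ be the label cost paid by the optimal coupling.

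**Lemma 2.** *If $\gamma\le1/2$, every critical point satisfies*
$$J(\theta)\le\frac{3V(\theta)}{\gamma N}+Ke^{4-1/\gamma}.$$

*Proof.* We have $\ell(\theta_n,y_m)\le1-\langle\theta_n,y_m\rangle$, and $\langle\theta_n,p_n\rangle\ge\langle\theta_n,q_n\rangle$ by (5). Let $\sigma_n$ index a largest coordinate of $\theta_n$. Then
$$NJ\le\sum_{n,n'}Q_{nn'}(1-\langle\theta_n,\theta_{n'}\rangle)\le\sum_{n,n'}Q_{nn'}\big(v_n+v_{n'}+\mathbf 1\{\sigma_n\ne\sigma_{n'}\}\big).$$
Let $I_k=\{n:\sigma_n=k,\ v_n\le\gamma\}$. At most $V/\gamma$ indices belong to none of these sets. Since $Q$ is doubly stochastic,
$$NJ\le2V+2V/\gamma+\sum_{j\ne k}Q(I_j\times I_k).$$

The function $\sqrt\ell$ is a distance and $\sqrt{\ell(\theta_n,e_{\sigma_n})}\le v_n$. So $\ell(\theta_n,\theta_{n'})$ is at most $4\gamma^2$ on $I_k\times I_k$, and at least $(1-2\gamma)^2$ on $I_j\times I_k$ for $j\ne k$. The matrix
$$\Gamma_{jk}=\sum_{n\in I_j,\,n'\in I_k}a_na_{n'}e^{-c_0(x'_n,x'_{n'})/\gamma}$$
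is positive semidefinite, and $\Gamma_{kk}\le e^{4\gamma}Q(I_k\times I_k)\le e^{4\gamma}\operatorname{card}I_k$. Therefore
$$Q(I_j\times I_k)\le e^{-(1-2\gamma)^2/\gamma}\,\frac{\Gamma_{jj}+\Gamma_{kk}}2\le e^{4-1/\gamma}\,\frac{\operatorname{card}I_j+\operatorname{card}I_k}2 .$$
Summing over $j\ne k$ completes the proof. □

**Lemma 3.** *For every $\theta$ and every $u\in[0,1]$,*
$$\mathcal W^1_\gamma(\mu_\theta,\nu_N)\le\mathcal W_\gamma^{1-u}(\mu_\theta,\nu_N)+\gamma\log\big(1+e^{u/\gamma}J(\theta)\big).$$

*Proof.* Let $\widehat\pi$ be the optimal coupling for $c_1$. For any coupling $\pi$, (3) and the Gibbs variational inequality give
$$\int c_1\,d\pi+\gamma\mathrm{KL}(\pi|\mu_\theta\otimes\nu_N)-\mathcal W^1_\gamma(\mu_\theta,\nu_N)=\gamma\mathrm{KL}(\pi|\widehat\pi)\ge u\int\ell\,d\pi-\gamma\log\int e^{u\ell/\gamma}d\widehat\pi .$$
By convexity, $e^{u\ell/\gamma}\le1+e^{u/\gamma}\ell$ for $\ell\in[0,1]$. Move $u\int\ell\,d\pi$ to the left and minimize over $\pi$. □

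**Proof of Theorem 1(i).** Fix $\eta>0$. The Voronoi cells of a sufficiently fine finite net of $\operatorname{supp}\nu$ are $\eta$-small and have nonempty relative interiors. By the portmanteau theorem, their $\nu_N$-masses eventually exceed some $\omega>0$. So Lemma 1 applies with $R,R',\omega$ independent of $N$. Since $\eta$ is arbitrary, $V(\theta)\le e^{o(1/\gamma)}$ uniformly on $\mathrm{Loc}_N$. As $L>0$, this is at most $N^{o(1)}$.

Let $u=\min(L,1)=1-b>0$. By Lemma 2, $e^{u/\gamma}J(\theta)\le e^{o(1/\gamma)}$ uniformly on $\mathrm{Loc}_N$. Suppose that $\theta^N\in\mathrm{Loc}_N$ and $\mu_{\theta^N}\to\mu$ along a subsequence. Lemma 3 and (8) yield $\mathcal W_0^1(\mu,\nu)\le\mathcal W_0^b(\mu,\nu)$. If $\pi$ is optimal for $\mathcal W^1_0(\mu,\nu)$, then
$$\mathcal W_0^b(\mu,\nu)\le\int c_b\,d\pi=\mathcal W_0^1(\mu,\nu)-u\int\ell\,d\pi\le\mathcal W_0^b(\mu,\nu)-u\int\ell\,d\pi .$$
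So $\pi$ preserves labels and is optimal for $c_b$. Hence $\mu$ is carried by $\mathcal X\times\mathcal Y$ and belongs to $\mathcal M_b$.

By (9), $f(\theta^N)$ tends to $\mathcal W_0^b(\mu,\nu)\in[w^\star,w^\star+b]$ along the subsequence. This applies to all local minimizers, including the global ones. By compactness, $\limsup_N\mathrm{gap}_N\le b$. □

### A.4 Stable labellings are limits of local minimizers

In this section, Assumptions 1 and 2 hold and $L<1$.

#### A.4.1 A dual description of $\mathcal M_t$

Let $\mu$ be a law on $\mathcal X\times\mathcal Y$ with first marginal $\rho$ and the class proportions of $\nu$, and let $S'_k=\operatorname{supp}\mu^k$. A *class potential* is a Lipschitz function $\psi_k$ on $S_k$ such that, with
$$\varphi_k(x')=\min_{x\in S_k}\{c_0(x',x)-\psi_k(x)\},\qquad x'\in\mathcal X,$$
the sum $\int\varphi_k\,d\mu^k+\int\psi_k\,d\nu^k$ equals the optimal $c_0$-cost between $\mu^k$ and $\nu^k$. By Kantorovich duality, one exists with the Lipschitz constant of $c_0$.

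**Lemma 4.** *(a) Each class potential is unique up to an additive constant.*

*(b) For $t\geq0$, we have $\mu\in\mathcal M_t$ if and only if the constants can be chosen so that*
$$\varphi_j\le\varphi_k+t\quad\text{on }S'_j,\quad\text{for all }j,k. \tag{18}$$

*(c) If $\mu\in\mathcal M_t$ and $(\Phi_0,\Psi_0)$ is a Lipschitz optimal dual pair for $\mathcal W^t_0(\mu,\nu)$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, then the functions $\psi_k=\Psi_0(\cdot,e_k)$ are class potentials that satisfy (18).*

*Proof.* Part (a) is the argument of (Santambrogio, 2015, Proposition 7.18). Fix an optimal coupling of $\mu^k$ and $\nu^k$. By compactness, each $x\in S_k$ belongs to a pair $(x',x)$ in its support, and $x$ then minimizes $c_0(x',\cdot)-\psi_k$ on $S_k$. This determines $\nabla\psi_k$ almost everywhere on the connected open set whose closure is $S_k$.

For (c), dual feasibility gives $\Phi_0(\cdot,e_j)\le\varphi_k+t\,\mathbf 1\{k\ne j\}$ on $S'_j$. The dual constraint is an equality on the support of a label-preserving optimal coupling, and this support projects onto $\operatorname{supp}\mu$. Hence $\Phi_0(\cdot,e_j)=\varphi_j$ on $S'_j$, each $\psi_j$ is a class potential, and (18) holds. Such a dual pair exists, so this also proves necessity in (b).

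Conversely, (18) makes $((\varphi_j),(\psi_k))$ dual feasible for $c_t$. Its value is the cost of the best label-preserving coupling, which is therefore optimal. □

#### A.4.2 Proof of Theorem 1(ii)

Fix $b'<b=1-L$ and $\mu\in\mathcal M_{b'}$. The nonempty closed sets $S'_k$ cover the connected set $\operatorname{supp}\rho$. Hence the graph that joins $j$ and $k$ when $S'_j\cap S'_k\ne\emptyset$ is connected. We consider the following steps.

- **There are labellings that approximate $\mu$.** For large $N$, we can choose classes $\sigma_1,\dots,\sigma_N$ such that
$$\frac1N\sum_n\delta_{(x'_n,e_{\sigma_n})}\to\mu,\qquad\max_n\operatorname{dist}(x'_n,S'_{\sigma_n})\to0,\qquad\operatorname{card}\{n:\sigma_n=k\}=N\nu^k_N(\mathcal X). \tag{19}$$

  Proof: Partition $\operatorname{supp}\rho$ into finitely many cells $G$ of diameter at most $\varepsilon$, with positive mass and $\rho$-null relative boundary. In $G$, give class $k$ to a fraction $\mu^k(G)/\rho(G)+o(1)$ of the points, and to none if $\mu^k(G)=0$. Letting $\varepsilon\to0$ slowly gives the first two properties.

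  The errors in the counts are integers of size $o(N)$ that sum to zero. They can be cancelled by relabelling $o(N)$ points along each edge $\{j,k\}$ of a spanning tree of the graph. Every fixed ball around a point of $S'_j\cap S'_k$ contains a positive proportion of points of both classes. So the relabelled points can be taken within $o(1)$ of that point, and the first two properties persist.

Let $\theta^N$ minimize $f$ on the compact set
$$\mathcal T_N=\{\theta\in\Delta^N:\theta_{n\sigma_n}\ge1-\gamma\ \text{for all }n\}.$$
Then $\mu_{\theta^N}\to\mu$. It remains to show that, for large $N$, none of the added constraints is active. All quantities below are computed at $\theta^N$.

- **Little mass crosses labels.** We have
$$\limsup_N\ \gamma\log\max_n(1-p_{n\sigma_n})\le b'-1. \tag{20}$$

  Proof: The argument combines a large-deviation estimate of the type in (Bernton et al., 2022) with cycle means, as in (Schneider and Schneider, 1991). We may pass to subsequences freely.

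  By (2), $\Phi$ and $\Psi$ inherit the Lipschitz constant of $c_1$. After normalization, they converge uniformly along a subsequence to a pair $(\Phi_0,\Psi_0)$. By (10) this pair is dual feasible for $\mathcal W_0^1(\mu,\nu)$, and by (8) it is optimal. Since $\mu\in\mathcal M_1$, Lemma 4(c) provides class potentials with $\varphi_j\le\varphi_k+1$ on $S'_j$.

  By (3), $p_{nk}=Z_{nk}/\sum_lZ_{nl}$, where
$$Z_{nk}=e^{-\ell(\theta_n,e_k)/\gamma}\int e^{(\Psi(x,e_k)-c_0(x'_n,x))/\gamma}\,d\nu_N^k(x).$$
  By (10), $\gamma\log Z_{nk}=-\varphi_k(x'_n)-\mathbf 1\{k\ne\sigma_n\}+o(1)$ uniformly in $n$. By (19), the exponent with $k=\sigma_n$ is the largest up to $o(1)$. So, uniformly over $n$ with $\sigma_n=j\ne k$,
$$\gamma\log p_{nk}=\varphi_j(x'_n)-\varphi_k(x'_n)-1+o(1).$$
  Define
$$H_{jk}=\max_{S'_j}(\varphi_j-\varphi_k)-1,\qquad F_{jk}=\frac1N\sum_{n:\sigma_n=j}p_{nk}.$$
  By (10) and (19), both $\gamma\log\max_{n:\sigma_n=j}p_{nk}$ and $\gamma\log F_{jk}$ tend to $H_{jk}$ for $j\neq k$. We must show that $H_{jk}\le b'-1$.

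  Since $\mu\in\mathcal M_{b'}$, Lemma 4(a) and (b) give constants $\alpha_k$ with $H_{jk}\le b'-1+\alpha_j-\alpha_k$. So the mean of $H$ along any directed cycle is at most $b'-1$.

  Because the counts in (19) are exact, the $k$th row and the $k$th column of $F$ have the same sum. The off-diagonal part of $F$ is thus a circulation, hence a sum of at most $K^2$ flows along simple cycles. Each edge $(j,k)$ therefore lies on a simple cycle all of whose edges carry at least $F_{jk}/K^2$. Along a subsequence this cycle is fixed. Taking $\gamma\log$ and passing to the limit, $H_{jk}$ is at most each value of $H$ on the cycle, hence at most $b'-1$.

- **For large $N$, $\theta^N\in\mathrm{Loc}_N$.**

  Proof: Since $L+b'<1$, (20) implies that $\max_n(1-p_{n\sigma_n})<\gamma/(2N)$ for large $N$. Suppose that $\theta_{nj}=1-\gamma$ with $j=\sigma_n$. By (4), $1-q_{nj}\ge Q_{nn}\gamma\ge\gamma/N$. The derivative of $f$ as $\theta_n$ moves towards $e_j$ is then
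$$\frac1N\sum_{k\ne j}\theta_{nk}\big[(q_{nj}-q_{nk})-(p_{nj}-p_{nk})\big]\le\frac\gamma N\big[2(1-p_{nj})-(1-q_{nj})\big]<0 .$$
  This move stays in $\mathcal T_N$, which contradicts minimality. So $\theta^N$ lies in the interior of $\mathcal T_N$ relative to $\Delta^N$, and it is a local minimizer on $\Delta^N$.

We have proved that $\mathcal M_{b'}\subset\mathcal L^-$. For the last claim, metrize weak convergence and take a countable dense family of laws $(\lambda_i)$. Outside a countable set of values of $b$, all the monotone functions $t\mapsto\operatorname{dist}(\lambda_i,\mathcal M_t)$ are continuous at $b$. For such $b$, $\mathcal M_b$ lies in the closure of $\bigcup_{b'<b}\mathcal M_{b'}$. The set $\mathcal L^-$ is closed, so $\mathcal M_b\subset\mathcal L^-\subset\mathcal L^+\subset\mathcal M_b$. □

#### A.4.3 Proof of Theorem 1(iii)

Choose class potentials for $\mu^\star$ that satisfy (18) with $t=0$. By connectedness, there are classes $j\ne k$ and a point $x^\circ$ in the supports of both $\mu^{\star j}$ and $\mu^{\star k}$.

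Let $\varepsilon>0$. Since $\rho$ has no atom, there are distinct measures $\alpha\le\mu^{\star j}$ and $\beta\le\mu^{\star k}$ of equal mass, carried by the ball of radius $\varepsilon$ around $x^\circ$. Exchanging their labels gives a law $\mu_\varepsilon\ne\mu^\star$ with the same two marginals. As $\varepsilon\to0$, we have $\mu_\varepsilon\to\mu^\star$, and the support of each class of $\mu_\varepsilon$ lies within $\varepsilon$ of that of $\mu^\star$.

Normalize each class potential of $\mu_\varepsilon$ to agree with that of $\mu^\star$ at a fixed point. These potentials are uniformly Lipschitz. By continuity of the optimal cost, their uniform limit points are class potentials of $\mu^\star$. By Lemma 4(a), they converge uniformly to the chosen ones. So for small $\varepsilon$, (18) holds for $\mu_\varepsilon$ with $t=b/2$, that is, $\mu_\varepsilon\in\mathcal M_{b/2}\setminus\mathcal M_0$.

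By (ii), both $\mu_\varepsilon$ and $\mu^\star$ belong to $\mathcal L^-$. By (9),
$$\liminf_N\mathrm{gap}_N\ge\mathcal W_0^1(\mu_\varepsilon,\nu)-w^\star>0 .$$
The case $L\geq1$ is covered by (i). □

### A.5 Proof of Theorem 2

We use scalar labels. Let $\theta$ be critical, with potentials $\Phi,\Psi,\Xi$. Let $\theta'\in[0,1]^N$ be arbitrary, with symmetric potential $\Xi'$.

- **The criterion lies above its linearization.** With $\phi=\Phi-\Xi$,
$$f(\theta)-f(\theta')\le\frac1N\sum_n\big[\phi(x'_n,\theta_n)-\phi(x'_n,\theta'_n)\big]. \tag{21}$$

  Proof: This is the convexity inequality of Feydy et al. (2019), which we check for a semidefinite kernel. By (2), the measures $e^{\Xi/\gamma}\mu_\theta$ and $e^{\Xi'/\gamma}\mu_{\theta'}$ have norm one for the kernel $e^{-c_1/\gamma}$. Their inner product, $\int e^{(\Xi'-\Xi)/\gamma}d\mu_{\theta'}$, is therefore at most one. By Jensen's inequality, $\frac12\mathcal W^1_\gamma(\mu_{\theta'},\mu_{\theta'})\le\int\Xi\,d\mu_{\theta'}$. By weak duality and the first equation in (2), $\mathcal W^1_\gamma(\mu_{\theta'},\nu_N)\ge\int\Phi\,d\mu_{\theta'}+\int\Psi\,d\nu_N$. Both bounds are equalities at $\theta'=\theta$.

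- **Each term in (21) is small.** For every $n$,
$$\phi(x'_n,\theta_n)-\phi(x'_n,\theta'_n)\le\frac{2e^{2/\gamma}}\gamma\sum_{n'}Q_{nn'}\theta_{n'}(1-\theta_{n'}).$$

  Proof: Let $s=2(\theta'_n-\theta_n)/\gamma$. By (2) and (3), the left-hand side equals
$$\gamma\log\frac{1+p_n(e^s-1)}{\sum_{n'}Q_{nn'}e^{s\theta_{n'}}}.$$
  Criticality gives $(q_n-p_n)s\ge0$, so replacing $p_n$ by $q_n$ can only increase the numerator. The error bound for linear interpolation gives
$$1+t(e^s-1)-e^{st}\le\tfrac12s^2\max(1,e^s)\,t(1-t),\qquad t\in[0,1].$$
  The denominator is at least $\min(1,e^s)$. So the ratio is at most $1+\frac12s^2e^{|s|}\sum_{n'}Q_{nn'}\theta_{n'}(1-\theta_{n'})$, and $|s|\le2/\gamma$.

Summing over $n$ gives (6), because $Q$ is doubly stochastic. The bound on $V$ is Lemma 1 with $R=R'=\omega=1$ and $\eta=D+1$. The bound on $\mathrm{gap}_N$ follows from $\theta_n(1-\theta_n)\le v_n$. □

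### A.6 Proof of Proposition 1

With scalar labels, $\partial_nf=2(q_n-p_n)/N$.

*(i)* We first bound the displacement under $Q$; compare (Feng, 2026, Proposition 5.2). The function $t\mapsto(\gamma/2-t^2)e^{-t^2/\gamma}$ is a negative multiple of the second derivative of a Gaussian, so it is positive definite. Multiply the associated kernel by $e^{-c_0/\gamma}$ and test against $(a_n)$. This gives
$$\sum_{n,n'}Q_{nn'}(\theta_n-\theta_{n'})^2\le N\gamma/2 .$$

Let $\theta$ be a local minimizer on either set. Decreasing a positive coordinate is feasible, so $p_n\ge q_n$ whenever $\theta_n>0$. By the Cauchy–Schwarz inequality,
$$\|\theta\|_1=\sum_nq_n\le\sum_np_n+\sum_{n:\theta_n=0}\sum_{n'}Q_{nn'}|\theta_{n'}-\theta_n|\le N\big(\bar y+\sqrt{\gamma/2}\big)<\tau .$$
The two feasible sets therefore coincide near $\theta$.

*(ii)* Let $\theta$ be binary with $\tau$ ones. By (3), $\operatorname{logit}p_n-2\theta_n/\gamma$ varies by at most $2D/\gamma$ with $n$. The average of the $p_n$ is $\bar y$, so every $\operatorname{logit}p_n$ lies within $4/\gamma$ of $\operatorname{logit}\bar y$. If $\theta_n=1$ and $\theta_{n'}=0$, the two logits differ by at least $2(1-D)/\gamma$. Hence $p_n-p_{n'}\ge\kappa_0$ for some $\kappa_0=\kappa_0(\gamma,D,\bar y)\in(0,1)$.

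By (2) and (3), the entries in a row of $Q$ differ by a factor of at most $e^{4/\gamma}$. So $q_n\le e^{4/\gamma}\tau/N$. With $\kappa=\kappa_0e^{-4/\gamma}/2$, we get $q_n-p_n<-p_{n'}$, and therefore
$$\max_{n:\theta_n=1}\partial_nf<\min\Big(0,\min_{n':\theta_{n'}=0}\partial_{n'}f\Big).$$
A nonzero feasible direction removes a positive amount from the ones and adds at most that amount to the zeros. Its directional derivative is thus positive. Since $\Theta_\tau$ is a polytope, $\theta$ is a strict local minimizer. □

### A.7 Proof of Corollary 1

Assumption 1 holds almost surely, and $\mathcal M_0=\{\mu^\star\}$. By Theorem 1(i), $\mu_{\theta^N}\to\mu^\star$. Hence, for continuous $g$,
$$\frac1N\sum_n(\theta_n^N)^2\to\int\zeta\,d\rho,\qquad\frac1N\sum_n\theta_n^Ng(x'_n)\to\int g\zeta\,d\rho .$$
Since $0\le\theta^N_n\le1$, the second limit extends to any fixed bounded measurable $g$, by approximation in $L^1(\rho)$ and the law of large numbers. The average $N^{-1}\sum_ny'_ng(x'_n)$ has the same limit, which proves the first claim.

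Conditionally on the observed data, the $y'_n$ are independent with means $\zeta(x'_n)$. By Hoeffding's inequality and the Borel–Cantelli lemma, $N^{-1}\sum_n\theta^N_n(y'_n-\zeta(x'_n))\to0$ almost surely. Taking $g=\zeta$ then gives $N^{-1}\sum_n\theta^N_ny'_n\to\int\zeta^2d\rho$. Expanding the square, the mean squared error tends to $2\int\zeta\,d\rho-2\int\zeta^2d\rho$. □
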